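# Low-rank perturbative filtering with arbitrary observations: a quadratic law for the worst-case rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast Kalman filters represent the posterior as a low-rank perturbation of the stationary prior. For a stable Gaussian autoregression with correlation time $\tau$ and $b$ linear measurements per timestep, the effective rank of this perturbation is $O(b\tau)$. We determine how far the method extends when the $b$ projections are seen through arbitrary likelihoods. At fixed accuracy in expected total variation, the exact posterior still has rank $O(b\tau\log 2b\tau)$. However, truncation errors can now accumulate. For large $\tau$, large enough dimension, and a horizon $T\ge(b\tau)^{100}$, we show that the worst-case rank a coordinate-free recursive filter needs for any fixed error below $0.4$ is $\Theta(b\tau\min\{\log T,b\tau\})$. Over an unbounded horizon this is $\Theta(b^2\tau^2)$. The lower bound uses only noisy linear and magnitude measurements, and holds already for $b=1$. The upper bound, which counts stored directions rather than running time, rests on a stability theorem. Whatever the likelihoods and the dimension, the exact filter forgets to fixed accuracy within $e^{O(b\tau)}$ timesteps, and this exponent is sharp up to a constant for large $\tau$.

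**Keywords:** filter stability, low rank methods, memory lower bounds, nonlinear filtering, phase retrieval

Proofs are collected in the supplementary material.

## 1 Introduction

A recursive filter for a high-dimensional state must decide at every timestep what to throw away. Pnevmatikakis, Rahnama Rad, Huggins and Paninski (2014) gave an answer for the Kalman filter: keep the prior and a low-rank correction. If $b$ measurements arrive per timestep and the state decorrelates over $\tau$ timesteps, the correction has effective rank $O(b\tau)$, whatever the dimension $d$. They also show that repeated truncation errors do not build up in their smoother. They carry the method over to smooth log-concave likelihoods through a Gaussian approximation, and caution that other likelihoods can defeat it. It is not clear from this whether only the Gaussian approximation fails, or the low-rank idea as well.

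Two lines of work bear on the question. First, low-rank perturbations of a prior are well understood for a single Bayesian update, both linear (Spantini et al., 2015) and nonlinear (Zahm et al., 2022). Low-rank filters also continue to be developed (Pförtner et al., 2025; Kazashi et al., 2026). But an accurate single truncation need not give an accurate recursion. The usual route from one to the other requires the filter to forget its past errors (Boyen and Koller, 1998).

Second, forgetting has a large literature of its own. Qualitative results hold in great generality for nondegenerate observations (van Handel, 2009; Tong and van Handel, 2014). Rates obtained from mixing or minorization conditions (Atar and Zeitouni, 1997; Douc et al., 2009) typically deteriorate with $d$. Whiteley (2021) obtains dimension-free rates for log-concave likelihoods. In the other direction, symmetric observations can preserve a hidden sign forever (Blackwell, 1957), even in the presence of noise if infinitely many are made per timestep (Rebeschini and van Handel, 2015). We know of no earlier rate that depends only on $b$ and $\tau$ and covers every likelihood.

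In this paper we find the worst-case rank up to a constant factor. We first show that every such filter forgets within $e^{O(b\tau)}$ timesteps. It follows that rank $O(b^2\tau^2)$ gives fixed accuracy at all times. We then construct an example in which the required rank grows like $b\tau\log T$ with the horizon $T$, until it reaches order $b^2\tau^2$. The example needs large $\tau$, $T\ge(b\tau)^{100}$, and a dimension at least of the order of this rank. It applies to every filter that stores $k$ vectors and treats coordinates symmetrically, even with exact arithmetic and unlimited side information. Thus the rank needed to compute the posterior can be nearly the square of the rank needed to describe it.

When $\log d$ is small compared with $\min\{\log T,b\tau\}$, the example also gives a lower bound in bits, with no symmetry assumption. Memory lower bounds are known for static linear regression (Sharan et al., 2019; Dagan et al., 2019; OpenAI, 2026). There the target never changes. Here the filter must keep directions whose correlation with the present state is already exponentially small.

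## 2 Basic filtering setup

We work in coordinates in which the equilibrium prior is $\gamma=\mathcal N(0,I_d)$:

$$x_t=Ax_{t-1}+\omega_t,\qquad \omega_t\sim\mathcal N(0,I-AA^T),\qquad x_1\sim\gamma, \tag{1}$$

$$z_t=B_tx_t\in\mathbb R^b,\qquad y_t\sim p_t(\cdot\mid z_t). \tag{2}$$

We assume $\|A\|\le\alpha=e^{-1/\tau}$ with $\tau\ge1$. The matrix $A$ need not be normal. If it is normal and commutes with the dynamics noise covariance, as in Pnevmatikakis et al. (2014), whitening leaves it unchanged.

The observations are conditionally independent given the states. Each $p_t$ is an arbitrary known Markov kernel into a Euclidean space, and may be noiseless or discontinuous. The matrix $B_t$ is revealed at time $t$. The sequence $(B_t)$ may be random, independently of the states and the observation noise. In proving upper bounds we condition on it.

Let $\pi_t$ be the law of $x_t$ given all data up to time $t$, and $\pi_t^{(N)}$ its law given the last $N$ timesteps only. The error of an approximation $\tilde\pi_t$ is $\mathbb E\,d_{TV}(\pi_t,\tilde\pi_t)$, where $d_{TV}$ is the largest difference in the probability of an event. We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information, both in nats. The letters $c,C$ denote positive universal constants.

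## 3 Low-rank filtering with arbitrary observations

For a subspace $E$, a *perturbation of the prior on $E$* is a law under which the component of $x$ orthogonal to $E$ is standard Gaussian and independent of the component in $E$. Its rank is $\dim E$. A Gaussian of this form has covariance $I-L\Sigma L^T$, with the columns of $L$ in $E$.

Fix an integer $m\ge1$ and let

$$E_t=\text{span of the columns of }A^jB_{t-j}^T,\qquad 0\le j<\min\{m,t\}.$$

This subspace has dimension at most $bm$. The truncation $\mathcal T_t\nu$ of a law $\nu$ is the perturbation of the prior on $E_t$ that has the same marginal on $E_t$ as $\nu$. Put

$$\delta_m=\tfrac12\,b\tau\,\alpha^{2m-2}. \tag{3}$$

**Proposition 3.1.** *For every model (1)–(2):*

*(a) $\mathbb E\,\mathrm{KL}(\pi_t\|\mathcal T_t\pi_t)\le\delta_m$ for all $t$.*

*(b) Start from $\gamma$ and process the last $N$ observations, truncating after each Bayes update. The result $\nu_t$ satisfies $\mathbb E\,\mathrm{KL}(\pi_t^{(N)}\|\nu_t)\le N\delta_m$.*

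The proof is in appendix A. By part (a) and Pinsker's inequality, the exact posterior is always within error $\varepsilon$ of a perturbation of rank $O(b\tau\log(2b\tau/\varepsilon))$. The difficulty is the factor $N$ in part (b).

### 3.1 The truncated filtering algorithm

To keep this factor bounded we restart periodically, an old device in limited-memory filtering (Jazwinski, 1968). Two staggered copies ensure that one has always seen enough data. They share the same $bm$ directions.

> **Algorithm 1** Truncated filter with restarts (parameters $m,N$)
>
> $L_0=0\in\mathbb R^{d\times bm}$
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Let $L_t$ be the first $bm$ columns of $[B_t^T\ \ AL_{t-1}]$. Its range is $E_t$.
> 2. Propagate each running copy through (1).
> 3. Set the first copy to $\gamma$ if $t\equiv1\pmod{2N}$, and the second if $t\equiv N+1\pmod{2N}$.
> 4. Update each running copy with $y_t$ by Bayes' rule, and apply $\mathcal T_t$.
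> 5. Output as $\tilde\pi_t$ the copy that has run longer since its restart.

Each copy is described by the law of $L_t^Tx$, which may be far from Gaussian. We bound the number of directions, and make no claim about the cost of handling this law.

### 3.2 Analysis of the algorithm

How long must a copy run before the earlier data stop mattering? The answer needs no assumption on the observations.

**Theorem 3.2.** *For every model (1)–(2), every $0<\varepsilon\le1/2$ and all $t\ge N\ge e^{Cb\tau}\log^2(2/\varepsilon)$,*

$$\mathbb E\,d_{TV}\big(\pi_t,\pi_t^{(N)}\big)\le\varepsilon .$$

To see the idea, draw two paths $z,z'$ independently from the posterior, and exchange their futures at some time. The product of their likelihoods does not change, so only the Gaussian prior resists the exchange. At a well-chosen time it typically charges $O(b\tau)$ nats. Among $e^{O(b\tau)}$ such times an exchange becomes likely, and this decouples the past from the present. Appendix B gives the proof.

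**Theorem 3.3.** *For every model (1)–(2), every $0<\varepsilon\le1/2$ and every horizon $T\le\infty$, Algorithm 1 with suitable $m,N$ has error at most $\varepsilon$ at each $t\le T$, and rank*

$$bm\le C\,b\tau\Big(\min\{\log(b\tau T),\,b\tau\}+\log(2/\varepsilon)\Big).$$

*Proof.* Let $N$ be the smaller of $T$ and the threshold of Theorem 3.2 for accuracy $\varepsilon/2$, rounded up. The reporting copy has processed at most $2N$ timesteps. It has seen either all the data or at least the last $N$ timesteps. By Proposition 3.1(b) and Pinsker's inequality, its error is at most $\varepsilon/2+\sqrt{N\delta_m}$. Take $m=\lceil1+\frac\tau2\log(2b\tau N/\varepsilon^2)\rceil$. □

**Remark 3.4.** If all likelihoods are log-concave, forgetting is much faster, as one expects from Whiteley (2021). In that case $\mathbb E\,\mathrm{KL}(\pi_t\|\pi_t^{(N)})\le\delta_N$ (appendix A), so rank $O(b\tau\log(2b\tau/\varepsilon))$ suffices for every horizon.

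## 4 A matching lower bound

The extra factor in Theorem 3.3 might seem to come from a crude analysis, or from a poor choice of $E_t$. We now show that it is necessary.

### 4.1 Filters to which the bound applies

In this section $A=\alpha I$. A single real number can encode arbitrarily many vectors, so a lower bound on rank requires some convention. We require only that the filter have no preferred coordinates.

**Definition 4.1.** *A filter updates a state from $(B_t,y_t)$ at each timestep, and computes its output from that state. Its rules may be randomized and may depend on $t$ and on the model.*

*A coordinate-free filter of rank $k$ has state $(L_t,w_t)$, where $L_t\in\mathbb R^{d\times k}$, $L_0=0$, and $w_t$ lies in an arbitrary standard Borel space. For every orthogonal $O$, replacing the inputs $(L_{t-1},B_t)$ by $(OL_{t-1},B_tO^T)$ must change the law of the new state $(L_t,w_t)$ into that of $(OL_t,w_t)$.*

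*An $M$-bit filter is any filter with at most $2^M$ possible states at each time.*

Algorithm 1 is coordinate-free, with $w_t$ holding the two laws of $L_t^Tx$. So are the fast Kalman filter and its Newton extension, with the mean stored as one more column and ambiguities in the SVD resolved at random. So are the basic ensemble and particle filters with $k$ members. The definition permits adaptive subspaces, exact arithmetic, and storage of all past $y_t$.

**Theorem 4.2.** *There are universal constants $c,\tau_0>0$ with the following property. Let $b\ge1$, $\tau\ge\tau_0$, $T\ge(b\tau)^{100}$,*

$$\Lambda=\min\{\log T,\,b\tau\},\qquad d\ge b\tau\Lambda .$$

*There is a model with $A=\alpha I$ and random $B_t$, in which each coordinate of $y_t$ is either the corresponding coordinate of $z_t$ or its absolute value, plus independent $\mathcal N(0,1)$ noise, and there is a time $t_*\le T$, such that*

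$$\mathbb E\,d_{TV}(\pi_{t_*},\tilde\pi_{t_*})\ge0.4$$

*holds for*

*(a) every coordinate-free filter of rank $k\le c\,b\tau\Lambda$;*

*(b) every $M$-bit filter with $M\le c\,d\,b\tau\Lambda$, provided $\log d\le c\Lambda$.*

*In both cases, any estimate $\tilde\mu$ of the posterior mean $\mu_{t_*}$ computed from the filter's state has $\mathbb E\|\tilde\mu-\mu_{t_*}\|^2\ge c\,b\tau$.*

Every model has $\mathbb E\|\mu_t\|^2\le2b\tau$ (appendix A), so these filters miss a constant fraction of the mean. Under the hypotheses of Theorem 4.2, the two bounds identify the worst-case rank at any fixed error below $0.4$ as

$$\Theta\big(b\tau\min\{\log T,\,b\tau\}\big).$$

The theorem also shows that the exponent in Theorem 3.2 is sharp up to a constant for large $\tau$. Take $T=\infty$. If all windows of length at least $N$ had error at most $0.1$, Algorithm 1 would achieve error $0.2$ with rank $O(b\tau\log(b\tau N))$. This forces $\log N=\Omega(b\tau)$.

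### 4.2 An example with magnitude observations

We use three independent blocks of the state: a *sign block* $v_t\in\mathbb R^n$, a block of *keys* $\kappa_t\in\mathbb R^K$, and a *field* $f_t\in\mathbb R^D$. Here $n$ is of order $b\tau$, $K=bh$ with $h$ of order $\tau\Lambda$, and $D\ge2K$. Exact values are given in appendix C. Each occurrence of $\eta$ denotes fresh standard Gaussian noise.

At every even time we make $b$ observations $|g\cdot v_t|+\eta$, each with a fresh $g\sim\mathcal N(0,I_n/n)$.

For the odd times, divide the horizon into $R$ epochs of length $50h$, and count time within an epoch. In each epoch, independently draw a uniformly random orthonormal frame $a=(a_1,\dots,a_K)$ in $\mathbb R^D$ and a uniformly random unit vector $e\in\mathbb R^D$. For $i\le K$ put $j=\lceil i/b\rceil$. There are three kinds of measurement.

1. **Write.** At time $2j-1$, observe $o_i=|X_i|+\eta$, where $X_i=(\kappa_{t,i}+a_i\cdot f_t)/\sqrt2$.
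2. **Read.** At time $2h+4j-1$, observe $o_i'=X_i'+\eta$, where $X_i'=\kappa_{t,i}$.
3. **Query.** At time $20h-1$, observe $o^*=|U+g\cdot v_t|+\eta$, where $U=e\cdot f_t$ and $g\sim\mathcal N(0,I_n/n)$ is fresh.

All other rows of $B_t$ are zero, so at most $b$ measurements are made per timestep. We set $t_*=50hR$.

### 4.3 Analysis of the example

The even-time observations determine the direction of $v_t$ up to one global sign, which stays consistent for exponentially many timesteps. They say nothing about the value of that sign. It therefore acts as a register in which very weak evidence can add up.

The queries supply the evidence. A query is informative about the sign only if the predictive law of $U$ is asymmetric. After the writes and reads, the field has a tiny conditional mean, which is a combination of $a_1,\dots,a_K$ with coefficients of comparable size. The exact filter uses this mean, and recovers the sign after enough epochs.

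The signs of the coefficients arrive only with the reads, after all the $a_i$ have gone by. A filter must therefore carry the frame from the writes to the reads. With $k\ll K$ directions it collects only a small fraction of the evidence. We choose $R$ so that the full evidence is decisive and a small fraction is not. Appendix C makes each step precise.

## 5 Discussion

The low-rank perturbative approach survives arbitrary likelihoods, with a rank independent of both the dimension and the horizon. In the worst case that rank is quadratic in $b\tau$. The example also shows that a rule which keeps each truncation error small can still fail, because later observations amplify the discarded part.

Several questions remain. Our example has a designed measurement schedule and very large constants, and it would be useful to know whether the same accumulation occurs with i.i.d. measurement matrices and one fixed likelihood. We have no matching upper bound in bits, since Algorithm 1 also stores two $bm$-dimensional laws. Finally, we have treated filtering only, and the corresponding question for forward-backward smoothing is open.

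# Supplementary Material

Notation introduced within an appendix is local to it.

## A Effective rank and truncation error

We first collect two facts about the noiseless projections $z_t$. The second is a form of the contraction of the Riccati recursion (cf. Bougerol, 1993). Recall that jointly Gaussian vectors with canonical correlations $\rho_1\ge\rho_2\ge\cdots$ have mutual information $-\frac12\sum_j\log(1-\rho_j^2)$.

**Lemma A.1.** *The canonical correlations between $z_{\le t}$ and $x_{t+1}$ satisfy $\rho_{bi+1}\le\alpha^{i+1}$ for $i\ge0$. Consequently $\sum_j\rho_j\le b\tau$ and $I(z_{\le t};x_{t+1})\le b\tau/2$. The same bounds hold with $x_{t+1}$ replaced by any linear function of the states after time $t$.*

*Proof.* The $\rho_j^2$ are the eigenvalues of $G_t=\mathrm{Cov}(\mathbb E[x_{t+1}|z_{\le t}])$. Conditioning on $z_t$ adds at most $b$ innovations, so

$$G_t=A(G_{t-1}+S_t)A^T,\qquad S_t\succeq0,\quad \operatorname{rank}S_t\le b,\quad G_{t-1}+S_t\preceq I.$$

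Hence $G_t$ differs by a matrix of rank at most $bi$ from $A^iG_{t-i}(A^i)^T$, whose norm is at most $\alpha^{2i+2}$. Here $G_s=0$ for $s\le0$. The two consequences follow from $\sum_{i\ge1}\alpha^i\le\tau$ and

$$-\sum_{i\ge1}\log(1-\alpha^{2i})\le-\frac\tau2\int_0^\infty\log(1-e^{-u})\,du=\frac{\pi^2\tau}{12}.$$

The last statement follows from the Markov property. □

By Jensen's inequality, this proof also gives $\mathbb E\|\mu_t\|^2\le\mathrm{Tr}(G_{t-1}+S_t)\le2b\tau$.

**Lemma A.2.** *If $t-s\ge m$, then $I(x_t;z_{\le s}\mid z_{s+1:t})\le\delta_m$ and $I(x_t;z_{\le s})\le\delta_m$.*

*Proof.* Start from $I(x_{s+1};z_{\le s})\le b\tau/2$, and alternate conditioning and prediction. Since $z_u$ is a function of $x_u$, the chain rule gives

$$I(x_u;z_{\le s}\mid z_{s+1:u})\le I(x_u;z_{\le s}\mid z_{s+1:u-1}).$$

Given $z_{s+1:u}$, the variables $z_{\le s},x_u,x_{u+1}$ form a Gaussian Markov chain, and $x_u$ has some covariance $\Sigma\preceq I$. The largest squared canonical correlation between $x_u$ and $x_{u+1}$ is

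$$\max_{\|w\|=1}\frac{w^TA\Sigma A^Tw}{w^TA\Sigma A^Tw+1-w^TAA^Tw}\le\alpha^2 .$$

Passing from $x_u$ to $x_{u+1}$ therefore multiplies each canonical correlation with $z_{\le s}$ by at most $\alpha$. By convexity, $-\log(1-\alpha^2\rho^2)\le-\alpha^2\log(1-\rho^2)$, so the information shrinks by a factor $\alpha^2$. There are $t-s-1$ predictions, which proves the first bound. The second is the case $B_{s+1}=\dots=B_t=0$. □

### A.1 Proof of Proposition 3.1

Split $x_t=(x^E,x^\perp)$ along $E_t$ and its complement. Since $\mathrm{Cov}(x_t,z_{t-j})=A^jB_{t-j}^T$, the vector $x^\perp$ is independent of $(x^E,z_{t-m+1:t})$. For any collection $Y$ of observations up to time $t$, data processing and Lemma A.2 give

$$I(x^\perp;Y,x^E)\le I(x^\perp;z_{\le t},x^E)=I(x^\perp;z_{\le t-m}\mid x^E,z_{t-m+1:t})\le\delta_m. \tag{4}$$

For $Y=y_{1:t}$ the left side equals $\mathbb E\,\mathrm{KL}(\pi_t\|\mathcal T_t\pi_t)$. This proves (a).

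For (b) we use a chain-rule argument in the spirit of Boyen and Koller (1998). The truncated recursion is the exact filter of a model $Q$ in which $x^\perp$ is redrawn from the prior after each observation. Let $P$ be the true model. Track the divergence between the $P$-law and the $Q$-law of $(Y,x_t)$, where $Y$ holds the observations processed so far.

The divergence starts at zero. Prediction and observation apply the same kernel to both laws, so they cannot increase it. After a truncation it equals

$$\mathrm{KL}\big(P_{Y,x^E}\|Q_{Y,x^E}\big)+I_P(x^\perp;Y,x^E),$$

which exceeds its previous value by at most $\delta_m$, by (4). After $N$ steps it is at most $N\delta_m$. In particular, the $Q$-filter is defined $P$-almost surely. Conditioning on $Y$ by the chain rule proves (b). □

### A.2 Proof of Remark 3.4

We use Theorem 1.6 of Klartag and Ordentlich (2024): if $\nu$ has log-Sobolev constant at most $c_0$, then convolving both laws with $\mathcal N(0,sI)$ multiplies $\mathrm{KL}(\cdot\|\nu)$ by at most $c_0/(c_0+s)$.

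By Prékopa's theorem, a posterior based on a window of log-concave observations has a log-concave density relative to $\gamma$. Its log-Sobolev constant is thus at most $1$, by the Bakry–Émery criterion. That of its image under $A$ is at most $\alpha^2$. Since $I-AA^T\succeq(1-\alpha^2)I$, prediction contracts the divergence from this posterior by $\alpha^2$. The proof of Lemma A.2 now applies with $y$ in place of $z$. It gives $I(x_t;y_{\le t-N}\mid y_{t-N+1:t})\le\delta_N$, which is the claim. □

## B The forgetting time

Exchanging parts of two replicas is a familiar device in statistical mechanics (e.g., Sheffield, 2005). Inequality (6) below is an averaged version of the Birkhoff contraction bound used by Atar and Zeitouni (1997). The main task is to control the cost of an exchange independently of $d$ and of the likelihoods.

### B.1 Finding inexpensive cuts

**Lemma B.1.** *Take an interval of $p$ timesteps. For a cut after time $t$, let $F_t=\sum_j\rho_j^2/(1-\rho_j^2)$, where the $\rho_j$ are the canonical correlations between the projections $z_u$ on the two sides of the cut, within the interval. Then $\sum_tF_t\le p\,b\tau/2$.*

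*Proof.* Label the interval $1,\dots,p$. After deleting dependent rows of each $B_u$, the vector $z_{1:p}$ has nonsingular covariance. Gram–Schmidt in time order gives at most $pb$ orthonormal innovations, each of the form $\iota=\sum_uc_u^Tz_u$.

Fix a cut, write $z_-=z_{1:t}$ and $z_+=z_{t+1:p}$, and put $\iota^+=\sum_{u>t}c_u^Tz_u$. Innovations created before the cut have $\iota^+=0$. The others form a vector $\Theta(z_+-\mathbb E[z_+|z_-])$, where $\Theta$ is square and $\Theta^T\Theta=\mathrm{Cov}(z_+|z_-)^{-1}$. Therefore

$$F_t=\mathrm{Tr}\big[\mathrm{Cov}(z_+|z_-)^{-1}\,\mathrm{Cov}(\mathbb E[z_+|z_-])\big]=\sum_\iota\mathrm{Var}(\mathbb E[\iota^+|z_-]).$$

Now fix $\iota$ and let $\ell_t=\sum_{u\ge t}(A^T)^{u-t}B_u^Tc_u$. Then $\iota=\ell_1^Tx_1+\sum_{t\ge2}\ell_t^T\omega_t$, so

$$1=\mathrm{Var}(\iota)\ge(1-\alpha^2)\sum_{t\ge2}\|\ell_t\|^2 .$$

Also $\mathbb E[\iota^+|x_{1:t}]=\ell_{t+1}^TAx_t$, so Jensen's inequality gives $\mathrm{Var}(\mathbb E[\iota^+|z_-])\le\alpha^2\|\ell_{t+1}\|^2$. Each innovation thus contributes at most $\alpha^2/(1-\alpha^2)\le\tau/2$ to $\sum_tF_t$. □

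### B.2 Proof of Theorem 3.2

Relabel time so that the window is $1,\dots,N$ and the earlier data have nonpositive indices. Let $Y=y_{1:N}$. Choose integers $r,m\ge1$, put $n=3r+1$, and suppose $N\ge2m(n+2)$.

For $1\le i\le n$, apply Lemma B.1 to the interval $(2m(i-1),2m(i+2)]$. Among the $m$ times in $(2mi,2mi+m]$ there is a cut $t_i$ with $F_{t_i}\le3b\tau$. Define blocks

$$W_0=z_{\le t_1},\qquad W_i=z_{t_i+1:t_{i+1}}\quad(0<i<n),\qquad W_n=(z_{t_n+1:N},\,x_N).$$

Each interior block spans at least $m$ timesteps.

**Reduction to a Markov chain.** Let $P$ be the law of $W=(W_0,\dots,W_n)$, and $Q$ the Markov chain with the same laws for consecutive pairs. By the Markov property of $x_t$ and Lemma A.2,

$$\mathrm{KL}(P\|Q)=\sum_{i\ge2}I(W_i;W_{\le i-2}\mid W_{i-1})\le n\delta_m .$$

Hence $d_{TV}(P,Q)\le\Delta$, where $\Delta=\sqrt{n\delta_m/2}$. Under either law, generate $Y$ from $W$ by (2).

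Let $P^*$ be the law of $(W_0,Y,W_n)$, and let $P^\circ$ be obtained by redrawing $W_n$ from its conditional law given $Y$ alone. Define $Q^*,Q^\circ$ likewise. We have $d_{TV}(P^*,Q^*)\le\Delta$. The two conditional laws of $W_n$ given $Y$ differ by at most $2\Delta$ on average, so $d_{TV}(P^\circ,Q^\circ)\le3\Delta$. Since the observations before the window are generated from $W_0$, data processing gives

$$\mathbb E\,d_{TV}\big(\pi_N,\pi_N^{(N)}\big)\le d_{TV}(P^*,P^\circ)\le d_{TV}(Q^*,Q^\circ)+4\Delta. \tag{5}$$

**Exchanging replicas.** Consecutive blocks have canonical correlations at most $\alpha<1$. Their joint law therefore has a positive density $q_i$ relative to the product of its marginals. Under $Q$, the law of $W$ given $Y$ has density proportional to $\prod_iq_i(W_{i-1},W_i)$ relative to a product measure, namely the product of the laws of each block given its own observations. This requires no density for $p_t$.

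Let $W,W'$ be independent draws from this conditional law, and put

$$J_i=\frac12\log\frac{q_i(W_{i-1},W_i)\,q_i(W'_{i-1},W'_i)}{q_i(W_{i-1},W'_i)\,q_i(W'_{i-1},W_i)} .$$

For $s\in\{\pm1\}^{n+1}$, exchange $W_i$ and $W_i'$ wherever $s_i=-1$. These exchanges form a finite group that preserves the reference measure of the pair. Choosing $s$ with probability proportional to the resulting density therefore preserves the law of the pair. That probability is proportional to $\exp(\sum_iJ_is_{i-1}s_i)$. The products $s_{i-1}s_i$ are then independent, so $s_0s_n$ has mean $\prod_i\tanh J_i$.

Let $\varphi(W_0,Y,W_n)$ take values in $[0,1]$. Suppressing $Y$, set

$$\Psi=\varphi(W_0,W_n)+\varphi(W_0',W_n')-\varphi(W_0,W_n')-\varphi(W_0',W_n).$$

Then $\mathbb E\Psi=2(Q^*\varphi-Q^\circ\varphi)$ and $|\Psi|\le2$. An exchange multiplies $\Psi$ by $s_0s_n$. Hence $\mathbb E\Psi=\mathbb E[\Psi\prod_i\tanh J_i]$, and

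$$d_{TV}(Q^*,Q^\circ)\le\mathbb E\prod_{i=1}^n|\tanh J_i|. \tag{6}$$

**Bounding the couplings.** Fix $i\in\{3,6,\dots,3r\}$. Let $(\xi_j,\zeta_j)$ be the standardized canonical variables of $(W_{i-1},W_i)$, with correlations $\rho_j$. The cross terms of the Gaussian density give

$$J_i=\frac12\sum_j\frac{\rho_j}{1-\rho_j^2}(\xi_j-\xi_j')(\zeta_j-\zeta_j').$$

Thus $|J_i|\le\mathcal E_i(W)+\mathcal E_i(W')$, where

$$\mathcal E_i(W)=\frac12\sum_j\frac{\rho_j}{1-\rho_j^2}(\xi_j^2+\zeta_j^2).$$

The two blocks lie in the interval used to choose $t_i$, and passing to subvectors only decreases canonical correlations. Since $\rho/(1-\rho^2)\le\rho+\rho^2/(1-\rho^2)$, Lemma A.1 and the choice of $t_i$ give $\mathbb E\,\mathcal E_i\le4b\tau$. So $\mathcal E_i>32b\tau$ with probability at most $1/8$.

The $r$ pairs under consideration are separated by whole blocks. By the second bound of Lemma A.2 and Pinsker's inequality, their joint $P$-law is within $\Delta$ of the product of its marginals. Their joint $Q$-law is therefore within $2\Delta$ of that product. By Hoeffding's inequality, more than $r/4$ of the values $\mathcal E_i(W)$ exceed $32b\tau$ with probability at most $e^{-r/32}+2\Delta$. The same holds for $W'$, which also has law $Q$.

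Outside these two events, at least $r/2$ couplings have $|J_i|\le64b\tau$, and hence $|\tanh J_i|\le1-e^{-128b\tau}$. Combining (5) and (6),

$$\mathbb E\,d_{TV}\big(\pi_N,\pi_N^{(N)}\big)\le\exp\!\big(-\tfrac r2e^{-128b\tau}\big)+2e^{-r/32}+8\Delta .$$

Take $r=\lceil32e^{128b\tau}\log(6/\varepsilon)\rceil$ and the least $m$ with $\delta_m\le\varepsilon^2/(128n)$. The right side is then at most $\varepsilon$. Moreover $m=O(\tau(b\tau+\log(2/\varepsilon)))$, so $2m(n+2)\le e^{Cb\tau}\log^2(2/\varepsilon)$. □

## C Proof of Theorem 4.2

### C.1 Parameters and covariances

We choose universal constants in this order: $\delta$ small, $c_1\le1/48$ small, $C_1$ large, $\tau_0$ large, and the constant $c$ of the theorem small. Set

$$n=\lfloor\delta^2b\tau\rfloor,\qquad h=\Big\lfloor\tau\min\Big\{\frac{\log T}{48},\,c_1b\tau\Big\}\Big\rfloor,\qquad K=bh,\qquad \beta=\alpha^h,$$

$$D=\min\{\lfloor d/2\rfloor,\lfloor1/\beta\rfloor\},\qquad\lambda=\tfrac12\beta^{22},\qquad R=\Big\lceil\frac{C_1D}{\lambda^2K}\Big\rceil .$$

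For large $\tau_0$, the assumption $T\ge(b\tau)^{100}$ gives $\beta\le(b\tau)^{-2}$. Hence $K=b\tau\log(1/\beta)\le1/(3\beta)$. It follows that

$$\tfrac12c_1b\tau\Lambda\le K\le\tfrac1{48}b\tau\Lambda,\qquad 2K\le D\le\beta^{-1},\qquad n+K+D\le d,$$

$$R\le8C_1\beta^{-45}/K,\qquad t_*=50hR\le\beta^{-46}\le\min\{T,e^{46c_1b\tau}\}. \tag{7}$$

The keys and the field go unobserved for at least $30h$ timesteps between epochs. The joint law of their paths over the first $20h$ timesteps of each epoch thus has divergence at most

$$-\tfrac12R(K+D)\log(1-\beta^{60})\le16C_1\beta^{14}$$

from the product of its marginals. In C.2–C.4 we replace that law by the product. By Pinsker's inequality this changes any probability by at most $0.005$. The variables $(a,e,X,X',U)$ are then i.i.d. across epochs and independent of the sign block.

Given $(a,e)$, the pairs $(X_i,X_i')$ are independent, because the frame is orthonormal. Their law does not depend on $(a,e)$. Each of $X_i,X_i',U$ is standard Gaussian, and

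$$\mathrm{Cov}(X_i,X_i')=\rho_i,\qquad\mathrm{Cov}(X_i,U)=\theta_i\,(a_i\cdot e),\qquad\mathrm{Cov}(X_i',U)=0,$$

where $\rho_i=\alpha^{2h+2j}/\sqrt2$, $\theta_i=\alpha^{20h-2j}/\sqrt2$ and $j=\lceil i/b\rceil$. The schedule was chosen so that $\rho_i\theta_i=\lambda$ for every $i$. Gaussian regression gives

$$\mathbb E[U\mid a,e,X,X']=\sum_i\theta_i(a_i\cdot e)\,Z_i,\qquad Z_i=\frac{X_i-\rho_iX_i'}{1-\rho_i^2}. \tag{8}$$

Given $(a,e)$, this has variance $\sum_i\theta_i^2(a_i\cdot e)^2/(1-\rho_i^2)\le\beta^{36}$. Let $H_p$ be the orthonormal Hermite polynomials. By Mehler's formula, the variables $\mathbb E[H_p(U)\mid a,e,X,X']$ are orthogonal and satisfy

$$\mathbb E\big(\mathbb E[H_p(U)\mid a,e,X,X']\big)^2\le\beta^{36p}. \tag{9}$$

Finally, let $\Phi$ be the standard normal distribution function and $\zeta\sim\mathcal N(0,1)$. For $q\ge0$, Gaussian integration by parts gives

$$\psi(q):=\mathbb E[(\zeta^2-1)\Phi(q|\zeta|)]=\frac{q}{\pi(1+q^2)}. \tag{10}$$

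### C.2 The exact filter recovers the sign

Write $\bar v_t=v_t/\|v_t\|$. The first step uses the spectral estimator of phase retrieval (e.g., Candès et al., 2015).

**Lemma C.1.** *There are unit vectors $u_t$, computed from the even-time data up to $t_*$, such that with probability at least $0.999$ there is a single sign $S_0$ with*

$$\|S_0u_t-\bar v_t\|\le0.01\quad\text{and}\quad0.9\le\|v_t\|/\sqrt n\le1.1\qquad\text{for all }t\le t_* .$$

*Proof.* Divide time into rounds of length $p=2\lceil\delta\tau\rceil\le4\delta\tau$. For $|t-s|\le2p$, the coordinates of $v_t-v_s$ have variance at most $16\delta$. By chi-squared tail bounds, except with probability $Ct_*^2e^{-c'n}$ for a universal $c'>0$, the norm bounds hold and $\|v_t-v_s\|^2\le32\delta n$ for all such pairs. Condition on such a path.

A complete round contains $bp/2\ge n/\delta$ independent observations $(g,y)$. Let $G$ be the average of $\mathbf 1\{y>0\}(ngg^T-I)$ over the round. By (10), a term from time $t$ has mean $\psi(\|v_t\|/\sqrt n)\bar v_t\bar v_t^T$, and this coefficient is at least $1/7$. The quadratic forms of the terms on unit vectors are uniformly subexponential. Bernstein's inequality on a $1/4$-net of at most $9^n$ points gives

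$$\mathbb P\big(\|G-\mathbb EG\|>C\sqrt\delta\big)\le2e^{-n},$$

with $C$ independent of $\delta$. Outside this event, the top eigenvector of $G$ is within $O(\sqrt\delta)$ of $\pm\bar v_t$ throughout this round and the next. Choose $\delta$ so that this distance is at most $0.01$.

Orient successive eigenvectors to have positive inner product, and reuse the last one in a final incomplete round. The signs then agree across all rounds. By (7), the total failure probability is at most $0.001$ for small $c_1$ and large $\tau_0$. □

In each epoch form

$$\Gamma=\sum_i(a_i\cdot e)\,\mathbf 1\{o_i>0\}\,o_i',\qquad V=\Gamma\,\mathbf 1\{o^*>0\}\,\sqrt n\,(g\cdot u_t),$$

where $t$ and $g$ belong to the query. Given $(a,e)$, the summands of $\Gamma$ are independent and symmetric, so $\mathbb E\Gamma=0$ and $\mathbb E\Gamma^2\le2K/D$. A direct calculation gives $\mathbb E[Z_iX_i'\mid X_i]=\rho_i(X_i^2-1)$. By (8) and (10),

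$$\mathbb E[U\Gamma]=\frac1D\sum_i\theta_i\rho_i\,\psi(1)=\frac{\lambda K}{2\pi D}.$$

Condition on the sign block and the even-time data, on the event of Lemma C.1. Put $q=\|v_t\|/\sqrt n$ and $\zeta=\sqrt n\,g\cdot\bar v_t$. The component of $g$ orthogonal to $\bar v_t$ averages out, so

$$\mathbb EV=(u_t\cdot\bar v_t)\,\mathbb E[\Gamma F(U)],\qquad F(U)=\mathbb E\big[\zeta\,\Phi(|U+q\zeta|)\mid U\big].$$

Here $|F|\le1$. Conditioning on $U+q\zeta$ shows that the first Hermite coefficient of $F$ is

$$\frac q{1+q^2}\,\psi\big(\sqrt{1+q^2}\big)\ge\frac1{15}\qquad(0.9\le q\le1.1).$$

Bounding the higher Hermite terms by (9) and Cauchy–Schwarz, we obtain

$$\mathbb E[\Gamma F(U)]\ge\frac{\lambda K}{30\pi D}-\beta^{36}\sqrt{2K/D}.$$

The second term is $O(\beta^{13})$ times the first. Hence $S_0\,\mathbb EV\ge\lambda K/(200D)$, while $\mathbb EV^2\le2K/D$.

The $R$ copies of $V$ are conditionally independent. By Chebyshev's inequality, their sum has sign $S_0$ except with probability $80000/C_1\le0.001$. Multiply $u_{t_*}$ by the sign of the sum, and return to the true model. This gives a unit vector $\hat u$, computed from the data, with

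$$\mathbb P\big(\|\hat u-\bar v_{t_*}\|\le0.01\big)\ge0.99. \tag{11}$$

### C.3 A small filter loses the frame

Let $S$ be an independent uniform sign and put $v^\circ_t=Sv_t$. Let $\mathcal H_0$ contain the whole path $v^\circ$, all even-time data, and the vectors $g$ of all queries. Since the prior is symmetric and $|g\cdot v_t|=|g\cdot v_t^\circ|$, the sign $S$ is independent of $\mathcal H_0$.

Within an epoch, let $\sigma$ be the filter's state at time $2h$, after the writes and before the reads. Let $\mathcal H_l$ consist of $\mathcal H_{l-1}$ together with $(\sigma,o,o',e,o^*)$ from epoch $l$ and the state at the end of that epoch. The frame itself is not included.

Fix an epoch $l$, write $\mathcal H=\mathcal H_{l-1}$, and put $\hat a=\mathbb E[a\mid\mathcal H,o,\sigma]$.

**Lemma C.2.** *A coordinate-free filter of rank $k$ has $\mathbb E\|\hat a\|_F^2\le2k$. An $M$-bit filter has $\mathbb E\|\hat a\|_F^2\le3M/D$.*

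*Proof.* Condition on $(\mathcal H,o)$. The frame is still uniformly distributed.

In the first case let $\sigma=(L,w)$, and let $L^-$ be the matrix held at the start of the epoch. Consider the compact group of orthogonal maps that act only on the field and fix the columns of $L^-$. They fix all even-time rows, and act on the write rows by $a\mapsto Oa$. Applying Definition 4.1 at each step shows that $(Oa,OL,w)$ has the same law as $(a,L,w)$. By averaging over the group, we may choose a version of $\hat a$ with $\hat a(OL,w)=O\hat a(L,w)$.

Let $\Pi$ project onto the span of the field components of the columns of $L^-$ and $L$. The reflection $2\Pi-I$ of the field belongs to the group and fixes $L$, so it fixes $\hat a$. Therefore $\hat a=\mathbb E[\Pi a\mid\sigma]$. Since $a$ is orthonormal, $\|\Pi a\|_F^2\le\operatorname{rank}\Pi\le2k$.

In the second case, realize $a$ as the orthonormal factor in the QR decomposition of a standard Gaussian $D\times K$ matrix $\Xi$. The triangular factor is independent of $(a,\sigma)$. Its mean is diagonal, with entries $\mathbb E\chi_{D-i+1}\ge\sqrt{D-K}\ge\sqrt{D/2}$. Any law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from the standard Gaussian. Hence

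$$\tfrac D2\,\mathbb E\|\hat a\|_F^2\le\mathbb E\big\|\mathbb E[\Xi\mid\sigma]\big\|_F^2\le2I(\Xi;\sigma)\le2M\log2. \qquad\square$$

If $\log d\le c\Lambda$ and $c\le c_1/2$, then $D=\lfloor d/2\rfloor$. So in both cases of the theorem,

$$\mathbb E\|\hat a\|_F^2\le\vartheta K,\qquad\vartheta=18c/c_1. \tag{12}$$

### C.4 Without the frame the sign stays hidden

Let $\mathcal G=(\mathcal H,\sigma,o,o',e)$. Given $\mathcal H$, the pair $(U,\mathcal G)$ is independent of $S$. The state at the end of the epoch is generated from $(\mathcal G,o^*)$ and fresh randomness. The epoch therefore adds $I(S;o^*\mid\mathcal G)$ to the information about $S$.

Now $o^*=|U+S\,g\cdot v_t^\circ|+\eta$, and $g\cdot v_t^\circ$ is known from $\mathcal G$. If $U$ were standard Gaussian given $\mathcal G$, the law of $o^*$ would not depend on $S$. Compare with that law. Data processing, the bound $\mathrm{KL}\le\chi^2$, Parseval's identity and (9) give

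$$
\begin{aligned}
I(S;o^*\mid\mathcal G)&\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U\mid\mathcal G)\,\|\,\mathcal N(0,1)\big)\\
&\le\sum_{p\ge1}\mathbb E\big(\mathbb E[H_p(U)\mid\mathcal G]\big)^2\le\mathbb E\big(\mathbb E[U\mid\mathcal G]\big)^2+2\beta^{72}.
\end{aligned}\tag{13}
$$

The last step uses that $U$ is independent of $\mathcal G$ given $(a,e,X,X')$.

It remains to bound the conditional mean. The state $\sigma$ is generated from $(\mathcal H,a,o)$, and the pairs $(X_i,X_i')$ are independent of $(\mathcal H,a,e)$. Hence (8) gives

$$\mathbb E[U\mid\mathcal G]=\sum_i\theta_i\,\phi_i\,(\hat a_i\cdot e),\qquad\phi_i=\mathbb E[Z_i\mid o_i,o_i'].$$

Given $(\mathcal H,\sigma,o)$, the $\phi_i$ are independent, with means $\mathbb E[Z_i\mid o_i]=\mathbb E[X_i\mid o_i]=0$. Also

$$\mathbb E\big[X_i\bigm||X_i|,X_i'\big]=|X_i|\tanh\frac{\rho_i|X_i|X_i'}{1-\rho_i^2}.$$

Since $\rho_i^2\le1/2$, the conditional mean of $Z_i$ given $(|X_i|,X_i')$ is at most $\rho_i(4X_i^2+2)|X_i'|$ in absolute value. Jensen's inequality then gives $\mathbb E\phi_i^4\le C\rho_i^4$.

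Average over $e$, and use Cauchy–Schwarz twice, with $\|\hat a_i\|\le1$ and (12):

$$
\mathbb E\big(\mathbb E[U\mid\mathcal G]\big)^2=\frac1D\sum_i\theta_i^2\,\mathbb E\big[\phi_i^2\|\hat a_i\|^2\big]\le\frac{C\lambda^2}D\sum_i\big(\mathbb E\|\hat a_i\|^2\big)^{1/2}\le\frac{C\lambda^2K}{D}\sqrt\vartheta .
$$

Summing (13) over the $R$ epochs and using (7), we obtain

$$I(S;\mathcal H_R)\le CC_1\sqrt\vartheta+16C_1\beta^{27}\le2\cdot10^{-4}, \tag{14}$$

for large $\tau_0$ and small $c$.

### C.5 Conclusion of the proof

Let $\tilde v\in\mathbb R^n$ be any vector generated from the filter's state at time $t_*$. The event $\tilde v\cdot v_{t_*}>0$ says that the sign of $\tilde v\cdot v^\circ_{t_*}$ guesses $S$ correctly. By (14) and Pinsker's inequality, this has probability at most $0.51$ with independent epochs. In the true model, therefore,

$$\mathbb P(\tilde v\cdot v_{t_*}>0)\le0.52. \tag{15}$$

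This applies to the sign block of a draw from $\tilde\pi_{t_*}$.

Let $v'$ instead be the sign block of a fresh draw from $\pi_{t_*}$. It has the same joint law with the data as $v_{t_*}$, so (11) applies to both. Hence $\mathbb P(v'\cdot v_{t_*}>0)\ge0.98$. Given the data and the filter's state, both draws are independent of the true state. The two probabilities therefore differ by at most $\mathbb E\,d_{TV}(\pi_{t_*},\tilde\pi_{t_*})$, which must be at least $0.46$.

For the mean, apply (15) to the sign block of $\tilde\mu$. With probability at least $0.47$, it has nonpositive inner product with $v_{t_*}$ and $\|v_{t_*}\|\ge0.9\sqrt n$. Its mean squared error for $v_{t_*}$ is thus at least $0.38n$. By (11), the estimate $\sqrt n\,\hat u$ has mean squared error at most $0.05n$ for large $\tau_0$, and the posterior mean does no worse. Orthogonality of conditional expectation gives $\mathbb E\|\tilde\mu-\mu_{t_*}\|^2\ge0.3n\ge c\,b\tau$. □
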